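\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\e}{\varepsilon}
\newcommand{\hte}{\hat{\theta}}
\newcommand{\hx}{\hat{x}}
\newcommand{\RSS}{\mathrm{RSS}}
\DeclareMathOperator{\tr}{tr}

\title{Universal Excess Loss of Bidirectional Random Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the expected excess loss of ordinary least squares (OLS) fitted on $(WXR,WY)$, where $X\in\R^{n\times p}$ is a fixed design and $W\in\R^{n_1\times n}$, $R\in\R^{p\times p_1}$ are random. Let $W$ have i.i.d.\ centered entries with a bounded density and finite variance. We show that, as $p_1\to\infty$, the loss added by $W$ is $(1+o(1))\,p_1/(n_1-p_1-1)$ times the expected training error on $(XR,Y)$, uniformly over all problems and all $n_1\ge p_1+2$, if and only if the entries have a finite fourth moment. For random signs the worst-case expected loss is infinite, but a cheap test that uses no labels restores the formula. The test also covers projections with $O((n_1/p_1)\log^2p_1)$ nonzeros per column. This sharpens the bound of Lan and Yang, makes it two-sided and removes its Gaussian assumption.
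\end{abstract}

\section{Introduction}

A regression problem can be compressed along its features \cite{mm,kaban,slawski}, along its samples \cite{rm,dl}, or along both. For the last option, Lan and Yang \cite{ly} bounded the expected excess loss of OLS when both projections are Gaussian. Their bound is one-sided and contains an implicit constant.

The effect of a Gaussian sample projection is known exactly \cite{bp}. Epperly and Webber \cite{ew} obtained the analogue for random orthonormal projections. They observed that sign, uniform and sparse projections follow the Gaussian formula in experiments starting at $n_1=p_1+2$, and asked for theory that validates this. Partial answers exist. Dobriban and Liu \cite{dl} give limits for i.i.d.\ entries in a well-specified model with proportional dimensions. Mourtada \cite{mourtada} obtains sharp expected risk bounds when $p_1/n_1\to0$. The closest result is due to Derezi\'nski \cite{der}, who proves the formula with relative error $\tilde O(p_1^{-1/2})$ for OLS restricted to a box. It needs $n_1$ to exceed $p_1$ by a polylogarithmic factor, and its sparse projections are adapted to the leverage scores or preconditioned. Sparse subspace embeddings, including the optimal ones of \cite{heidary}, need $n_1$ to be a multiple of $p_1$ and do not identify the loss.

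This paper proves the formula in expectation for every $n_1\ge p_1+2$, the whole range in which the Gaussian loss is finite, under a fourth moment condition that we show is necessary. The difficulty is that the OLS loss is unbounded, so its limit law does not determine its expectation.

\section{Preliminaries}

We use the model of \cite{ly}. The labels are $Y=X\beta_*+E$, where $X$ and $\beta_*$ are fixed and $E$ has independent centered entries of variance $\sigma^2>0$. Let $p_1+2\le n_1<n$, and let $R,W,E$ be independent. The law of $R$ is arbitrary, provided that $XR$ has rank $p_1$ almost surely.

Fix $\kappa\ge3$. A random vector is \emph{admissible} if its entries are independent, with mean $0$, variance $1$ and fourth moments at most $\kappa$. The rows of $W$ are i.i.d.\ and admissible. The scale of $W$ does not affect the estimators
\[
\hte_R=(XR)^+Y,\qquad \hte_{RW}=(WXR)^+WY .
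\]
On fresh labels, $\theta$ has loss $L_R(\theta)=\sigma^2+\frac1n\|XR\theta-X\beta_*\|^2$. The expected excess losses are $\cE_R=\E L_R(\hte_R)-\sigma^2$ and $\cE_{RW}=\E L_R(\hte_{RW})-\sigma^2$. Let $P$ be the orthogonal projection onto the column span of $XR$, and set
\begin{equation}
a_R=\frac1n\E\|(I-P)X\beta_*\|^2,\qquad
\Delta=a_R+\sigma^2\Big(1-\frac{p_1}n\Big),\qquad
\rho=\frac{p_1}{n_1-p_1-1}.
\end{equation}
Then $\cE_R=a_R+\sigma^2p_1/n$, and $\Delta$ is the expected training error of $\hte_R$.

For a matrix $H$, we write $\|H\|$ for the operator norm and $\mu(H)$ for the largest diagonal entry. For random variables, $\|\cdot\|_q$ is the $L^q$ norm and $\Rightarrow$ is convergence in law. A Gaussian vector or matrix has i.i.d.\ $N(0,1)$ entries unless stated otherwise. Positive constants $c,C$ may change between occurrences.

\subsection{A Sketching Test}

Fix $t\ge1$ and draw independent Gaussian vectors $g_1,\dots,g_4\in\R^{n_1}$. We say that $W$ \emph{passes} if $WXR$ has rank $p_1$ and
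\begin{equation}\label{eq:test}
\max_{j\le4}\|XR\,(WXR)^+g_j\|^2\le t\rho .
\end{equation}
A \emph{tested} projection is obtained by redrawing $W$ and the $g_j$, with $R$ fixed, until it passes. The test costs four extra sketched solves and four matrix--vector products with each of $R$ and $X$. It is modeled on the Gaussian error probes of \cite{hmt}.

\subsection{Kernels of Random Projections}

Our analysis rests on two lemmas, proved in Appendix \ref{app:B}. The first describes a single row.

\begin{lemma}\label{lem:quad}
Let $w$ be admissible, $\|a\|=1$, $H\succeq0$, $\tr H=1$ and $\delta\ge\|H\|+\kappa\mu(H)$. Put $V=(a^Tw)^2$, $T=w^THw$ and $\psi(x)=\min(x^2,|x|)$. For absolute constants $C$, $c$ and $c_1\in(0,1)$,
\[
\text{(i) }\ |\E[VT]-1|\le2\delta,\qquad
\text{(ii) }\ \E[V\psi(T-1)]\le C\delta,\qquad
\text{(iii) }\ \Pr\{T\le c_1\}\le2e^{-c/\delta}.
\]
\end{lemma}

The second follows the kernel as rows are revealed. We say that \emph{condition $(K)$} holds if $\kappa\le K$ and every entry has a density bounded by $K$.

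\begin{lemma}\label{lem:ker}
There are absolute constants $c_0,c,C$ for which the following holds. Let $\cV$ be a fixed subspace of dimension $D\ge C$, and let $w_1,\dots,w_D$ be independent admissible vectors with $\kappa\le c_0D/\log^2D$. Let $Q_\ell$ be the orthogonal projection onto $\cV\cap\{w_1,\dots,w_{D-\ell}\}^\perp$, and let $x\in\cV$ be a unit vector.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item With probability at least $1-CD^{-10}$, we have $\kappa\mu(Q_1)\le1/\log D$.
\item For $16\le\ell\le D$, there is an event $\cB$ with $\Pr(\cB^c)\le Ce^{-c\ell}+CD^{-10}$ such that $\|1_\cB/x^TQ_\ell x\|_2\le CD/\ell$, and $\|1_\cB\,y^TQ_\ell y\|_{16}\le C\ell/D$ for every unit vector $y$.
\item Fix $\ell\ge0$ and $J\ge1$, and let $D\to\infty$. Then $Q_\ell$ has rank $\ell$ with probability tending to one. If $B$ is a uniformly random orthonormal basis of its range and $F$ is deterministic with $J$ orthonormal columns in $\cV$, then $\sqrt D\,F^TB$ converges in law to a Gaussian matrix.
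\item Under condition $(K)$, we have $\|1/x^TQ_{30}x\|_{3/2}\le C_KD$.
\end{enumerate}
\end{lemma}

Informally, the kernel behaves like a uniformly random subspace of $\cV$. Nguyen and Vu \cite{nv} proved results like (i) and (iii) for the normal vector of an i.i.d.\ sub-Gaussian matrix. We borrow two devices from Tao and Vu \cite{tv}: applying a central limit theorem to a few rows inside the kernel of the others, and padding a rectangular matrix with Gaussians. Rank-one updates of sketched projections were used in \cite{dllm}, and leave-one-out identities in \cite{der,mourtada}. Our use of exchangeability near singularity is inspired by \cite{tikh}.

We also use \cite[Theorem 1.1]{rv}: under condition $(K)$, the orthogonal projection $w'$ of $w$ onto a fixed $j$-dimensional subspace has density at most $(CK)^j$. Hence
\begin{equation}\label{eq:sb}
\Pr\{\|w'\|^2\le yj\}\le(C_Ky)^{j/2}\qquad(y>0).
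\end{equation}

\section{Main Result}

We begin with the two earlier bounds. Put $\Sigma=\frac1nX^TX$, $M=\Sigma+\tr(\Sigma)I_p$ and $\|\beta\|_M^2=\beta^TM\beta$.

\begin{theorem}[\cite{kaban,ly}]\label{thm:old}
If $R$ is Gaussian, then $a_R\le\|\beta_*\|_M^2/p_1$, and so $\cE_R\le\sigma^2p_1/n+\|\beta_*\|_M^2/p_1=:B_R$. If also $W$ has i.i.d.\ $N(0,1/n)$ entries, then
\[
\cE_{RW}\le C_1\sigma^2\frac{p_1}n+C_2\frac{\|\beta_*\|_M^2}{p_1}+(C_2-1)\sigma^2=:B_{RW},
\]
where $C_1=\E\|W\|^2/\lambda_0$ and $C_2=n_1/(n\lambda_0)$. Here $\lambda_0=\E[s_W^2\|z\|^2]/\E\|z\|^2$ with $z=XR\hte_{RW}-Y$, and $s_W$ is the least singular value of $W$ on the column span of $[XR,Y]$.
\end{theorem}

The new result is the following, with $c_0$ from Lemma \ref{lem:ker}.

\begin{theorem}\label{thm:main}
Let $\e\in(0,1)$. For all $X$, $\beta_*$, $\sigma$, laws of $R$ and $n_1\ge p_1+2$,
\begin{equation}\label{eq:main}
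(1-\e)\,\rho\,\Delta\ \le\ \cE_{RW}-\cE_R\ \le\ (1+\e)\,\rho\,\Delta
\end{equation}
holds in each of the following cases.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Condition $(K)$ holds and $p_1\ge p_0(\e,K)$. No test is used.
\item $\kappa\le c_0p_1/\log^2p_1$, $p_1\ge p_0(\e)$, and $W$ is tested with a threshold $t=t(\e)$. In this case each draw passes with probability at least $1-\e$, given $R$.
\end{enumerate}
In particular, if $R$ is Gaussian, then in both cases
\begin{equation}\label{eq:cor}
\cE_{RW}\le B_R+(1+\e)\,\rho\,\Big(\frac{\|\beta_*\|_M^2}{p_1}+\sigma^2\Big(1-\frac{p_1}n\Big)\Big).
\end{equation}
\end{theorem}

For Gaussian $W$, (\ref{eq:main}) and (\ref{eq:cor}) hold with $\e=0$ for every $p_1$. That case follows from \cite{bp} and (\ref{eq:decomp}) below, and we do not claim it as new. Two claims help to place the theorem.

\begin{claim}\label{cl:compare}
In Theorem \ref{thm:old}, $B_{RW}\ge B_R+2\rho\,(\|\beta_*\|_M^2/p_1+\sigma^2)$.
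\end{claim}

\begin{claim}\label{cl:nec}
Let $W$ have i.i.d.\ entries with mean $0$ and variance $1$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If their fourth moment is infinite, then for every $p_1$ the ratio $(\cE_{RW}-\cE_R)/(\rho\Delta)$ is unbounded over problems and $n_1$, with or without the test.
\item If they are random signs and no test is used, then $\sup_{X,R}\cE_{RW}=\infty$ for all $n,n_1,p_1,\sigma$, even when $\beta_*=0$.
\item If they equal $\pm\sqrt\kappa$ with probability $1/(2\kappa)$ each and $0$ otherwise, where $\kappa\ge4p_1/\log p_1$ and $n_1\le2p_1$, then for some $(X,R)$ the passing probability tends to $0$ as $p_1\to\infty$.
\end{enumerate}
\end{claim}

\medskip\noindent\textbf{Implication 1:} The bound (\ref{eq:cor}) is smaller than $B_{RW}$.

\smallskip
This is Claim \ref{cl:compare}, and it holds even though $W$ need not be Gaussian. The gap estimate in \cite{ly} contains a term of order $n_1^{-1/2}$. By (\ref{eq:main}) the true gap decays as $1/n_1$, which agrees with the slopes near $-1$ reported there.

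\medskip\noindent\textbf{Implication 2:} Four moments are exactly what is needed.

\smallskip
Fix a standardized entry law with a bounded density. By part (a) and Claim \ref{cl:nec}(i), (\ref{eq:main}) holds uniformly for large $p_1$ if and only if the fourth moment is finite. For tested projections the same equivalence holds with no density. Claim \ref{cl:nec}(ii) shows that the density and the test cannot both be dropped.

\medskip\noindent\textbf{Implication 3:} Sparse projections have the Gaussian expected loss, even at $n_1=p_1+2$.

\smallskip
A sparse sign matrix with $s\le n_1/3$ expected nonzeros per column has $\kappa=n_1/s$. Part (b) therefore applies once $s\ge c_0^{-1}(n_1/p_1)\log^2p_1$. For $n_1\le2p_1$, Claim \ref{cl:nec}(iii) shows that this is optimal up to one logarithmic factor. We do not close that factor, and our proof gives no explicit value of $p_0$.

\section{Proof Outline of Theorem \ref{thm:main}}\label{sec:proof}

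This section deduces the theorem from claims that are proved in Appendix \ref{app:A}. Write
\[
m=n_1,\qquad d=p_1,\qquad k=m-d+1\ge3,\qquad\text{so that}\quad\rho=d/(k-2).
\]
Condition on $R$, and let $U\in\R^{n\times d}$ be an orthonormal basis of the column span $\cU$ of $XR$. When $A=WU$ has full column rank, $XR\hte_{RW}=PY+\Phi Y$ with $\Phi=UA^+W(I-P)$. Since $\tr(P\Phi)=\tr(\Phi P)=0$ and the test ignores $Y$, averaging over the noise gives
\begin{equation}\label{eq:decomp}
n\,\E[L_R(\hte_{RW})-L_R(\hte_R)\mid R,W]=\|\Phi X\beta_*\|^2+\sigma^2\|\Phi\|_F^2 .
\end{equation}
For a unit vector $r\perp\cU$, define
\[
b=Wr,\qquad \hx=A^+b,\qquad S=\|\hx\|^2/\rho ,
\]
with $S=0$ if $A$ is rank deficient. The right side of (\ref{eq:decomp}) is a nonnegative combination of terms $\rho S$, with total weight $\|(I-P)X\beta_*\|^2+\sigma^2(n-d)$. This weight has mean $n\Delta$. Let $\pi$ be the passing probability given $W$. It now suffices to show, uniformly in $(U,r)$ and for an untested $W$, that
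\begin{equation}\label{eq:goal}
\text{(a) }\ |\E S-1|\le\e,\qquad\qquad
\text{(b) }\ \E\pi\ge1-\e\ \text{ and }\ \big|\E[S\pi]/\E\pi-1\big|\le\e .
\end{equation}

If no $p_0$ works, there is a sequence of counterexamples with $d\to\infty$. A subsequence lies in one of three regimes:
\[
\text{(I) $k$ is constant;}\qquad\text{(II) $k\to\infty$ and $m=O(d)$;}\qquad\text{(III) $m/d\to\infty$.}
\]
Along it (Claims \ref{cl:I}, \ref{cl:II} and \ref{cl:III}),
\begin{equation}\label{eq:law}
S\Rightarrow S_\infty,\qquad S_\infty=(k-2)/\chi_k^2\ \text{ in (I)},\qquad S_\infty=1\ \text{ in (II) and (III)}.
\end{equation}
Call a nonnegative sequence $Z$ \emph{uniformly integrable} if $\lim_{u\to\infty}\limsup\E[Z;Z>u]=0$. Under condition $(K)$, $S$ is uniformly integrable (Claim \ref{cl:ui}). Hence $\E S\to\E S_\infty=1$, a contradiction that proves (a).

For (b), note that the possible limits $S_\infty$ are bounded in $L^{5/4}$. Before selecting the sequence, choose $u\ge1$ with $\E\min(S_\infty,u)\ge1-\e/4$ for all of them, and put $t=16u/\e$. By Claim \ref{cl:test}, $S\pi$ is uniformly integrable and $\liminf\E\pi\ge1-4/t\ge1-\e/4$. With (\ref{eq:law}), this gives
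\[
\limsup\E[S\pi]\le1,\qquad
\liminf\E[S\pi]\ge\E\min(S_\infty,u)-4u/t\ge1-\e/2 .
\]
So (\ref{eq:goal})(b) holds eventually, which is again a contradiction. Finally, (\ref{eq:cor}) follows from the bound on $a_R$ in Theorem \ref{thm:old}. \qed

\appendix

\section{Proofs of Supporting Claims for Theorem \ref{thm:main}}\label{app:A}

We work along the sequence from Section \ref{sec:proof}, and constants may depend on it. In both cases of the theorem, $\kappa\le c_0D/\log^2D$ eventually holds for all $D\ge d$. Appending Gaussian rows or columns to $W$ preserves admissibility.

If a subspace has orthonormal basis $U_0$ and $WU_0$ has full column rank, its \emph{inverse Gram matrix} is $U_0(U_0^TW^TWU_0)^{-1}U_0^T$. Let $G$ be that of $\cU$. Put $\cV=\cU\oplus\R r$ and
\[
v=r-U\hx,\qquad \|v\|^2=1+\|\hx\|^2,\qquad \Theta=1+\tr G+2\|G\|+2\kappa\mu(G).
\]
The full rank events for $\cU$ and $\cV$ have probability tending to one, by Lemma \ref{lem:ker}(iii) with $\ell=0$. Statements about inverse Gram matrices refer to these events.

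\begin{claim}\label{cl:gram}
Let $F$ be the inverse Gram matrix of a fixed subspace $\cV_0$ of dimension $d_0\ge d$, formed from $m_0\ge d_0$ independent admissible rows. Put $k_0=m_0-d_0+1$, and let $g$ be an independent Gaussian vector.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The event that $F$ exists and $\kappa\mu(F)>10(1+\tr F)/\log m_0$ has probability $O(m_0^{-10})$.
\item If $k_0$ is constant, then $m_0/(1+g^TFg)\Rightarrow\chi^2_{k_0}$.
\item If $k_0\to\infty$, then $\frac{k_0}{m_0}(1+\tr F)\to1$, $\frac{k_0}{m_0}\|F\|\to0$ and $k_0\,x^TFx\to1$ in probability, for any deterministic unit vector $x\in\cV_0$.
\end{enumerate}
\end{claim}

\begin{proof}
Append $k_0$ Gaussian columns $\Gamma$ and consider $Q_1$ for $\cV_0\oplus\R^{k_0}$, which has dimension $m_0+1$. Let $Z=WU_0$. The kernel is spanned by $(-U_0Z^+\Gamma\gamma,\gamma)$, where $\gamma$ is a unit null vector of $(I-ZZ^+)\Gamma$ with a random sign. Given $W$, the vector $\gamma$ is uniform on the sphere and independent of $Z^+\Gamma$. So the unit kernel vector can be represented as
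\[
u=(F^{1/2}g,\gamma)/\sqrt{1+g^TFg},\qquad\text{with $W,g,\gamma$ independent.}
\]

(i) Let $F_{jj}=\mu(F)$. Given $W$, with probability at least $1/5$ we have both $(F^{1/2}g)_j^2\ge F_{jj}$ and $g^TFg\le10\tr F$. Then $\mu(F)\le10(1+\tr F)\mu(Q_1)$, and Lemma \ref{lem:ker}(i) applies.

(ii) Apply Lemma \ref{lem:ker}(iii) to the $k_0$ appended coordinates.

(iii) Put $N=k_0(1+g^TFg)/m_0$ and $N_J=k_0\sum_{j\le J}\gamma_j^2/J$. Then $N_J\Rightarrow\chi_J^2/J$, and Lemma \ref{lem:ker}(iii) gives $N_J/N\Rightarrow\chi_J^2/J$. As $J$ is arbitrary, $N\to1$ in probability. If $\lambda_i$ are the eigenvalues of $k_0F/m_0$, it follows that for $s>0$
\[
\phi(s):=-\log\E[e^{-sN}\mid W]=s\frac{k_0}{m_0}+\frac12\sum_i\log(1+2s\lambda_i)\to s
\]
in probability. From $2\phi(1)-\phi(2)\to0$ we get $\max_i\lambda_i\to0$. Then $\phi(1)\to1$ gives $k_0/m_0+\sum_i\lambda_i\to1$. Finally, $\sqrt{m_0}\,x^Tu\Rightarrow N(0,1)$, so $\sqrt{k_0}\,x^TF^{1/2}g\Rightarrow N(0,1)$. The characteristic function of the latter is $\E\exp(-s^2k_0x^TFx/2)$. The continuity theorem for Laplace transforms gives $k_0x^TFx\to1$.
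\end{proof}

Next, add an independent row $w_0$ to $W$, and denote the enlarged objects by $\bar W,\bar A,\bar b$. Let $\bar\Pi$ project onto $\ker\bar A^T$, and put $\RSS=\|\bar\Pi\bar b\|^2$. When $A$ has full rank, the Sherman--Morrison formula gives
\begin{equation}\label{eq:loo}
\bar\Pi_{00}=\frac1{1+w_0^TGw_0},\qquad(\bar\Pi\bar b)_0=\bar\Pi_{00}\,w_0^Tv .
\end{equation}
Except in Claim \ref{cl:I}, $w_0$ has the same law as the other rows.

\begin{claim}\label{cl:rss}
We have $\|\RSS\|_{3/2}\le Ck$. Moreover, with $v=0$ when $A$ is rank deficient,
\begin{equation}\label{eq:L}
\|v\|^2\le\Theta\,\E[\RSS\mid W],\qquad\quad\E\frac{\|v\|^2}{\Theta^2}\le\frac{\E\,\RSS}{m+1}.
\end{equation}
\end{claim}

\begin{proof}
Given $W$, reweight the law of $w_0$ by $(w_0^Tv)^2/\|v\|^2$. By Lemma \ref{lem:quad}(i), the new mean of $1+w_0^TGw_0$ is at most $\Theta$. Jensen's inequality gives $\E[\bar\Pi_{00}^j(w_0^Tv)^2\mid W]\ge\|v\|^2/\Theta^j$ for $j=1,2$. Now (\ref{eq:L}) follows from (\ref{eq:loo}), because $(\bar\Pi\bar b)_0^2\le\bar\Pi_{00}\RSS$ and, by exchangeability, $\E(\bar\Pi\bar b)_0^2=\E\,\RSS/(m+1)$.

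For the moment bound, take $\ell\ge16$ and append $k+\ell-1$ Gaussian columns $\Gamma$ to $\bar W$. The kernel in $\cV\oplus\R^{k+\ell-1}$ has projection $Q_\ell$. On the event $\cB$ of Lemma \ref{lem:ker}(ii) for $x=r$, let $\gamma$ consist of the appended coordinates of $Q_\ell r/r^TQ_\ell r$. Then $\bar\Pi\Gamma\gamma=-\bar\Pi\bar b$.

Given $\bar W$, choose orthonormal $\nu_1,\dots,\nu_k\in\ker\bar A^T$ with $\bar\Pi\bar b=\sqrt{\RSS}\,\nu_1$. The vector $\gamma$ is orthogonal to $\Gamma^T\nu_2,\dots,\Gamma^T\nu_k$, and its inner product with $\Gamma^T\nu_1$ is $-\sqrt{\RSS}$. The squared distance of $\Gamma^T\nu_1$ from the span of the others is a $\chi_\ell^2$ variable. Therefore
\[
\RSS\le\chi^2_\ell\,\|\gamma\|^2\le\chi_\ell^2\,\frac{\sum_{j\text{ appended}}(Q_\ell)_{jj}}{r^TQ_\ell r}.
\]
H\"older's inequality with exponents $16,16,2$ gives $\|1_\cB\RSS\|_{8/5}\le Ck\ell^2$. Taking $\ell=\lceil C\log y\rceil$ yields
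\[
\Pr\{\RSS>yk\}\le Cy^{-8/5}\log^4y\qquad(2\le y\le m^5).
\]
For $y>m^5$ the same bound follows from $\RSS\le\|\bar b\|^2$ and $\E\|\bar b\|^4\le Cm^2$. Integrating the tail finishes the proof.
\end{proof}

\begin{claim}\label{cl:I}
In regime (I), $S\Rightarrow(k-2)/\chi_k^2$.
\end{claim}

\begin{proof}
Take $w_0$ Gaussian. Let $N\in\R^{(m+1)\times k}$ be an orthonormal basis of $\ker\bar A^T$, and put $\Xi=[N^T\bar b,\sqrt m\,N^Te_0]\in\R^{k\times2}$. We first find the limit law of $\Xi^T\Xi$.

Fix $s\ge k$ and append $s$ Gaussian columns $\Gamma$ to $\bar W$. Let $B$ be a uniformly random orthonormal basis of the kernel of rows $1,\dots,m$ in $\cV\oplus\R^s$. With probability tending to one it has $s+2-k$ columns. We have $[\bar W,\Gamma]B=e_0h^T$, where $h$ is Gaussian and independent of $B$. Let $B'$ be the last $s$ rows of $B$, and put $\Gamma'=N^T\Gamma$. Multiplying by $\sqrt m\,N^T$ gives
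\[
[\Gamma',\Xi]\,\Psi=0,\qquad\Psi=\begin{pmatrix}\sqrt m\,B'\\ \sqrt m\,r^TB\\-h^T\end{pmatrix}.
\]
By Lemma \ref{lem:ker}(iii), $\Psi$ converges in law to a Gaussian matrix. The $k\times s$ matrix $\Gamma'$ is Gaussian and has rank $k$. So the row space of $[\Gamma',\Xi]$ converges in law to a uniform $k$-dimensional subspace of $\R^{s+2}$.

The matrix $\Xi^T(\Gamma'\Gamma'^T/s)^{-1}\Xi$ is an almost everywhere continuous function of this row space. Its limit law is thus the one obtained by replacing $\Xi$ with an independent Gaussian matrix $\Xi_\infty$. As $s\to\infty$, $\Gamma'\Gamma'^T/s\to I_k$ in probability, uniformly in $m$. Hence $\Xi^T\Xi\Rightarrow\Xi_\infty^T\Xi_\infty$.

By (\ref{eq:loo}), $w_0^Tv/\sqrt m=(\Xi^T\Xi)_{12}/(\Xi^T\Xi)_{22}$. This converges in law to a standard normal divided by an independent $\chi_k$. Given $W$, it is normal with variance $\|v\|^2/m$. Comparing characteristic functions shows that the Laplace transform of $\|v\|^2/m$ converges to that of $1/\chi^2_k$. Since $m/d\to1$, the claim follows.
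\end{proof}

\begin{claim}\label{cl:II}
In regime (II), $S\to1$ in probability and $S':=m\|v\|^2/(k\Theta^2)\to1$ in $L^1$.
\end{claim}

\begin{proof}
Claim \ref{cl:gram} gives $k\Theta/m\to1$ in probability. It also gives $\RSS/k\to1$, because $1/\RSS=r^T\bar Fr$ for the inverse Gram matrix $\bar F$ of $\cV$ under $\bar W$. By Claim \ref{cl:rss}, $\E\,\RSS/k\to1$ and so $\limsup\E S'\le1$. It remains to prove
\begin{equation}\label{eq:lower}
\|v\|^2\ge(1-o_P(1))\,m/k .
\end{equation}
Indeed, (\ref{eq:lower}) then forces $S'\to1$ in $L^1$. Consequently $\|\hx\|^2=(d-1)/k+o_P(m/k)$, and $S\to1$ because $m=O(d)$.

Let $F$ be the inverse Gram matrix of $\cV$ under $W$, so that $v=Fr/r^TFr$. Fix $\eta\in(0,1)$ and append $\ell=\lceil\eta k\rceil$ Gaussian rows $\gamma_i^T$, forming a matrix $\Gamma$. Let $F_+$ be the new inverse Gram matrix and put $y=\Gamma Fr$. The Woodbury formula and Claim \ref{cl:gram}(iii) give
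\begin{equation}\label{eq:wood}
y^T(I+\Gamma F\Gamma^T)^{-1}y=r^TFr-r^TF_+r=(1+o_P(1))\frac{\ell}{k(k+\ell)} .
\end{equation}
Let $F'$ and $F_+'$ be the corresponding matrices for $\cV\cap v^\perp$. They are obtained from $F$ and $F_+$ by subtracting positive semidefinite matrices of rank one. Thus $\tr F_+'\ge\tr F_+-\|F\|$, and (\ref{eq:wood}) is at most $y^T\Omega y$, where $\Omega=(I+\Gamma F'\Gamma^T)^{-1}$. Given $W$, the vector $y\sim N(0,\|Fr\|^2I)$ is independent of $(\Omega,F'_+)$.

We have $\Omega_{ii}=1/(1+\gamma_i^TF_i'\gamma_i)$, where $F_i'$ uses every appended row except $\gamma_i$, and $F_+'\preceq F_i'\preceq F$. For Gaussian $\gamma$ and fixed $H\succeq0$, integration by parts gives
\[
1=\E\frac{1+\tr H}{1+\gamma^TH\gamma}-2\,\E\frac{\gamma^TH^2\gamma}{(1+\gamma^TH\gamma)^2}\ge(1+\tr H-2\|H\|)\,\E\frac1{1+\gamma^TH\gamma}.
\]
Put $\tau=(1-\eta)m/(k+\ell)$ and $\cB=\{1+\tr F_+'-2\|F\|\ge\tau\}$. Then $\Pr(\cB)\to1$ by Claim \ref{cl:gram}(iii). The event $\cB$ implies $1+\tr F_i'-2\|F_i'\|\ge\tau$, which does not involve $\gamma_i$. Therefore
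\[
\E[1_\cB\,y^T\Omega y\mid W]\le\|Fr\|^2\ell/\tau .
\]
By (\ref{eq:wood}), the left side is at least $(1-o_P(1))\ell/(k(k+\ell))$. Since $k\,r^TFr\to1$, we obtain $\|v\|^2\ge(1-o_P(1))\frac{1-\eta}{(1+\eta)^2}\frac mk$. Letting $\eta\to0$ proves (\ref{eq:lower}).
\end{proof}

\begin{claim}\label{cl:III}
In regime (III), there are numbers $\lambda=(1-o(1))m$ such that $\cB=\{A^TA\succeq\lambda I\}$ satisfies $\Pr(\cB^c)=O(m^{-10})$, and $S1_\cB\to1$ in $L^1$.
\end{claim}

\begin{proof}
We use \cite[Theorem 2.3]{tropp}, which states the following. Let $N$ be a random positive semidefinite $d\times d$ matrix with two moments. Let $N'$ be a symmetric matrix with jointly normal entries, such that $\E N'=\E N$ and $\mathrm{Var}\,\tr(HN')\ge\E(\tr HN)^2$ for all symmetric $H$. If $Z$ and $Z'$ are sums of $m$ independent copies of $N$ and $N'$, then for $y\ge0$
\[
\Pr\{\lambda_{\min}(Z)\le\E\lambda_{\min}(Z')-y\}\le2d\,e^{-y^2/(2\sigma_*^2)},\qquad\sigma_*^2=\max_{\|x\|=1}\mathrm{Var}(x^TZ'x).
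\]
Let $z_i^T$ and $u_j^T$ be the rows of $A$ and $U$, and take $N=z_1z_1^T$. We have
\[
\E(z_1^THz_1)^2\le(\tr H)^2+2\|H\|_F^2+\kappa\sum_j(u_j^THu_j)^2 .
\]
So we may take $N'=(1+\gamma_0)I+N_0+\sqrt\kappa\sum_j\gamma_ju_ju_j^T$, with independent standard normals $\gamma_j$ and a GOE matrix $N_0$. The standard GOE and matrix Khintchine bounds give $\E\lambda_{\min}(Z')\ge m-2\sqrt{md}-\sqrt{2m\kappa\log d}$. Also $\sigma_*^2\le2\kappa m$. The choice $y=\sqrt{48\kappa m\log m}=o(m)$ proves the first assertion.

Put $h=A^Tb=\sum_ib_iz_i$, a sum of centered terms. Lemma \ref{lem:quad}(ii) with $a=r$ and $H=UU^T/d$ gives
\begin{equation}\label{eq:size}
\E\big[b_1^2\,|\|z_1\|^2-d|\big]=o(d).
\end{equation}
Since $\mathrm{Var}\|b\|^2\le\kappa m$, it follows that $\sum_ib_i^2\|z_i\|^2/(md)\to1$ in $L^1$. The matrix $\E[b_1^2z_1z_1^T]$ has norm at most $\kappa$ and trace $O(d)$. So the off-diagonal part of $\|h\|^2$ has second moment $O(m^2\kappa d)$, and $\|h\|^2/(md)\to1$ in $L^1$.

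Let $\zeta_i$ be $b_iz_i1\{\|z_i\|^2\le2d\}$ minus its mean, and put $x=\frac1m\sum_i\zeta_i$. By (\ref{eq:size}), $\E\|x-h/m\|^2=o(d/m)$. Hence $x^Th/d$ and $m\|x\|^2/d$ tend to $1$ in $L^1$. In the decomposition $z_i^Tx=z_i^T(x-\zeta_i/m)+z_i^T\zeta_i/m$, the two terms have second moments at most $\E\|x\|^2$ and $Cd^2/m^2$. Thus $\E\|Ax\|^2\le(1+o(1))d$. On $\cB$,
\[
\lambda\|\hx-x\|^2\le\|A(\hx-x)\|^2\le\|h\|^2/\lambda-2x^Th+\|Ax\|^2 ,
\]
and the right side has expectation $o(d)$ over $\cB$. Since $\rho\sim d/m$, the claim follows.
\end{proof}

\begin{claim}\label{cl:test}
In every regime, $\liminf\E\pi\ge1-4/t$ and $S\pi$ is uniformly integrable.
\end{claim}

\begin{proof}
Given $W$, each statistic in (\ref{eq:test}) has the law of $g^TGg$. In regime (I), $g^TGg/\rho$ converges in law to a variable of mean one, by Claim \ref{cl:gram}(ii). In the other regimes, $\tr G\le(1+o_P(1))\rho$ by Claims \ref{cl:gram}(iii) and \ref{cl:III}. Markov's inequality gives the first assertion.

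Next, $\Pr\{g^TGg\le y\mid W\}\le e^{1/2}\det(I+G/y)^{-1/2}\le(ey/\tr G)^{1/2}$. With four independent probes,
\[
\pi\,(\tr G)^j\le(et\rho)^j\qquad(j=1,2).
\]
In particular $S\pi\le et\|b\|^2$. Since $\E\|b\|^4\le Cm^2$, events of probability $O(m^{-10})$ contribute $o(1)$ to $\E[S\pi]$. Regime (III) is then settled by Claim \ref{cl:III}.

In the other regimes $\rho\ge c$, and Claim \ref{cl:gram}(i) lets us assume $\Theta\le C(1+\tr G)$. In regime (I), (\ref{eq:L}) gives $S\pi\le Ct\,\E[\RSS\mid W]$, which is bounded in $L^{3/2}$. In regime (II), $S\pi\le Ct^2S'$, and Claim \ref{cl:II} applies.
\end{proof}

The last two claims assume condition $(K)$. By (\ref{eq:sb}), all ranks are then maximal almost surely.

\begin{claim}\label{cl:trace}
Under condition $(K)$, if $q=\lfloor k/26\rfloor\ge1$, then $\|1+\tr G\|_q\le C_Km/k$.
\end{claim}

\begin{proof}
Let $G_j$ be the inverse Gram matrix of $\cU$ under the first $j\ge d$ rows, with decreasing eigenvalues $\lambda_i$. Put $\tau_j=1+\sum_{i\ge3}\lambda_i$. Grouping eigenvectors in triples gives $w_{j+1}^TG_jw_{j+1}\ge\sum_i\lambda_{3i}V_i$, where $V_i$ is the squared norm of a three-dimensional projection of $w_{j+1}$. By (\ref{eq:sb}), $\E[1/V_i\mid G_j]\le C$. Since $1+\sum_i\lambda_{3i}\ge\tau_j/3$, convexity of $1/x$ gives
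\[
\E\big[(1+w_{j+1}^TG_jw_{j+1})^{-1}\mid G_j\big]\le C/\tau_j .
\]
The left kernel projection of the first $j$ rows of $A$ has trace $j-d$, and its diagonal is given by (\ref{eq:loo}). Also, $\tau_j$ is symmetric in these rows and $\tau_j\le\tau_{j-1}$. For $j>d$ and $s\ge1$, it follows that
\[
\frac{j-d}j\,\E\tau_j^s=\E\frac{\tau_j^s}{1+w_j^TG_{j-1}w_j}\le C\,\E\tau_{j-1}^{s-1}.
\]
Take $j=m-12q$. Since $k-13q\ge k/2$, iterating $q$ times gives $\|\tau_j\|_q\le Cm/k$.

Condition on these $j$ rows and split the others into $6q$ pairs. Let $G'$ be $G_j$ with its top two eigenvalues set to zero. For a pair $w,w'$, let $Z$ be the $2\times2$ matrix of their coordinates along the top two eigenvectors. We claim that
\begin{equation}\label{eq:pair}
1+\tr G\le\tau_j+\|Z^{-1}\|_F^2\,(2+w^TG'w+w'^TG'w').
\end{equation}
To see this, let $x\sim N(0,G_j)$ be observed through the remaining rows with standard normal noise. The least mean squared error for estimating $x$ is $\tr G$. Estimating its top two coordinates by applying $Z^{-1}$ to the observations from the pair, and the rest by zero, gives (\ref{eq:pair}).

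Now $\|Z^{-1}\|_F^2$ is the sum of the inverse squared distances of each row of $Z$ from the span of the other. By (\ref{eq:sb}), it exceeds $y^{2/3}$ with probability at most $Cy^{-1/3}$. The last factor in (\ref{eq:pair}) has mean $2\tau_j$. So the right side of (\ref{eq:pair}) exceeds $(1+y)\tau_j$ with probability at most $Cy^{-1/3}$. This happens for all $6q$ independent pairs with probability at most $(C/y)^{2q}$. Integrating gives $\E(1+\tr G)^q\le C^q\,\E\tau_j^q$.
\end{proof}

\begin{claim}\label{cl:ui}
Under condition $(K)$, $S$ is uniformly integrable in every regime.
\end{claim}

\begin{proof}
Here $\Theta\le C(1+\tr G)$ always holds.

In regime (III), use $S\le m\|b\|^2\tr G$ and the event $\cB$ of Claim \ref{cl:III}. H\"older's inequality and Claim \ref{cl:trace} give $\E[S;\cB^c]\le Cm^2\Pr(\cB^c)^{1/4}\to0$.

In regime (II), let $\cB=\{1+\tr G\le eC_Km/k\}$. Claim \ref{cl:trace} gives $\Pr(\cB^c)\le e^{-q}$. On $\cB$ we have $S\le CS'$. By Claim \ref{cl:rss} and H\"older's inequality with exponents $3/2,6,6$, we have $\E[S;\cB^c]\le Cke^{-q/6}\to0$.

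In regime (I), Claim \ref{cl:rss} shows that $S$ is bounded in $L^{11/10}$ provided that
\begin{equation}\label{eq:edge}
\|\RSS\cdot\tr G\|_{11/10}\le Cm .
\end{equation}
We prove this in three steps. Let $\Pi$ project onto $\ker A^T$.

\emph{Step 1: $\|\Pi_{ii}\|_q+\|\bar\Pi_{ii}\|_q\le C_q/m$ for every fixed $q$.} We treat $\Pi_{11}$; the proof for $\bar\Pi$ is identical. Let $q$ be an integer, $\ell=k+3q$ and $y=\Pi e_1/\sqrt{\Pi_{11}}$. Given $\Pi_{11}=y_1^2$, the variables $y_2^2,\dots,y_m^2$ are exchangeable and sum to at most one. So $\sum_{j=2}^\ell y_j^2\le2\ell/m$ with conditional probability at least $1/2$, and
\[
\Pr\{m\Pi_{11}\ge s\}\le2\Pr\Big\{\sum_{j=2}^\ell y_j^2\le\frac{2\ell}s\,y_1^2\Big\}.
\]
Let $\zeta_j$ be the projection of $w_j$ onto $\cU\cap\{w_{\ell+1},\dots,w_m\}^\perp$, a space of dimension between $3q$ and $\ell$. Then $\sum_{j\le\ell}y_j\zeta_j=0$. Let $\omega$ be the $q$th largest of $\|\zeta_2\|^2,\dots,\|\zeta_\ell\|^2$. Independence gives $\E\omega^q\le\binom\ell q\ell^q$. Inside this space, choose a $2q$-dimensional subspace orthogonal to the $q$ longest of $\zeta_2,\dots,\zeta_\ell$, without using $w_1$. On the last event displayed, the projection of $w_1$ onto it has squared norm at most $2\ell^2\omega/s$. By (\ref{eq:sb}), this has probability at most $C_qs^{-q}$. Since $q$ is arbitrary, Step 1 follows.

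\emph{Step 2: an identity for $\tr G$.} For a set $I$ of $k$ rows, let $u_I\in\cU$ be a unit vector orthogonal to the other $d-1$ rows. Put $s_I=\sum_{i\in I}(w_i^Tu_I)^2$. The Cauchy--Binet formula gives $\tr G=\sum_I\det(A_{I^c}A_{I^c}^T)/\det(A^TA)$. For $i\in I$,
\[
\det(A_{I^c}A_{I^c}^T)\,(w_i^Tu_I)^2=\det(A_{I^c\cup\{i\}})^2=\det(A^TA)\,\det\Pi[I\setminus\{i\}],
\]
where brackets denote a principal submatrix. Consequently
\[
\tr G=\sum_{|I|=k}\frac1{s_I}\sum_{i\in I}\det\Pi[I\setminus\{i\}].
\]
There are at most $m^k$ sets $I$. By Hadamard's inequality and Step 1, each determinant is $O(m^{1-k})$ in every $L^q$. By symmetry and the inequalities of Minkowski and H\"older, (\ref{eq:edge}) follows once $\|\RSS/s_I\|_{9/8}\le C$ for the set $I$ of the last $k$ rows.

\emph{Step 3: the residual and $s_I$ together.} Form $Q_{30}$ in $\cV$ from the first $d-29$ rows. Put $f=r^TQ_{30}r$ and $a=Q_{30}r/\sqrt f$. The vector $a/\sqrt f$ lies in $r+\cU$, and $\bar Wa$ is supported on the set $J\supset I$ of the remaining $k+29$ rows. Thus
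\[
\RSS=\frac{\|\bar\Pi\bar Wa\|^2}f\le\Big(\sum_{j\in J}\bar\Pi_{jj}\Big)\frac1f\sum_{j\in J}(w_j^Ta)^2 .
\]
By Step 1 and Lemma \ref{lem:ker}(iv), it suffices to bound the $L^{8/7}$ norm of $(w_j^Ta)^2/s_I$ by a constant, conditionally on the first $d-29$ rows. As $k\ge3$, there are distinct $i_1,i_2,i_3\in I$ with $i_2,i_3\ne j$. With $\xi_l=|w_{i_l}^Tu_I|$ we have $s_I\ge\xi_1^{1/3}\xi_2^{5/6}\xi_3^{5/6}$. By (\ref{eq:sb}), each $\xi_l$ has bounded negative moments of every fixed order below one, given all other rows. Integrating out $\xi_2^{-20/21}\xi_3^{-20/21}$ leaves
\[
C\,\E\big[|w_j^Ta|^{16/7}\xi_1^{-8/21}\big]\le C\big(\E|w_j^Ta|^4\big)^{4/7}\big(\E\,\xi_1^{-8/9}\big)^{3/7}\le C .
\]
This proves (\ref{eq:edge}).
\end{proof}

\section{Proofs of Lemmas and other Claims}\label{app:B}

\begin{proof}[Proof of Lemma \ref{lem:quad}]
(i) Expanding gives $\E[VT]=1+2a^THa+\sum_j(\E w_j^4-3)a_j^2H_{jj}$.

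(ii) For $\delta>1$ this follows from (i), so let $\delta\le1$. Put $y_j=\min(H_{jj}w_j^2,1)$, $\bar y_j=y_j-\E y_j$, $\Lambda=\sum_j(H_{jj}w_j^2-y_j)$ and $O=\sum_{i\ne j}H_{ij}w_iw_j$. Then
\[
T-1=\Big(O+\sum_j\bar y_j\Big)+(\Lambda-\E\Lambda).
\]
Both $\E\Lambda$ and $\sum_j\E\bar y_j^2$ are at most $\kappa\sum_jH_{jj}^2\le\delta$. Also $\E[V\Lambda]\le\kappa\sum_ja_j^2H_{jj}+\E\Lambda\le2\delta$. Since $\psi(x+y)\le4x^2+2|y|$, it remains to bound the second moments of
\begin{align*}
(a^Tw)\sum_j\bar y_j&=\sum_{i\ne j}a_iw_i\bar y_j+\sum_ja_jw_j\bar y_j,\\
(a^Tw)\,O&=\sum_{l,i,j\text{ distinct}}a_lH_{ij}w_lw_iw_j+2\sum_{i\ne j}a_iH_{ij}(w_i^2-1)w_j+2\sum_{i\ne j}a_iH_{ij}w_j .
\end{align*}
Products of centered factors over different index sets are orthogonal. In the first line, the first sum therefore has second moment at most $2\delta$. The second sum has squared mean at most $\delta$, and variance at most $\sum_ja_j^2\E[w_j^2|\bar y_j|]\le2\delta$. In the second line, the three second moments are at most $6\|H\|_F^2$, $8\kappa\mu(H^2)$ and $4\|H\|^2$. Each is $O(\delta)$.

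(iii) We may assume that $\delta$ is small. By symmetrization, the characteristic function of $w_j$ satisfies $|\varphi_j(x)|^2\le1-x^2+\kappa x^4/6$. Hence $|\varphi_j(x)|\le e^{-h(x)^2/4}$, where $h(x)=\min(|x|,(\kappa^{-1/2}-|x|)_+)$. The function $h$ is $1$-Lipschitz and $h(x)^2\ge x^2-4\kappa x^4$.

Let $\lambda=1/(24\delta)$, $\zeta=(\lambda H)^{1/2}g$ with $g$ Gaussian, and $Z=(\sum_jh(\zeta_j)^2)^{1/2}$. Then $Z$ is a $1$-Lipschitz function of $g$, and $\E Z^2\ge\lambda-12\lambda^2\delta=\lambda/2$. Gaussian concentration gives
\[
\E e^{-\lambda T/2}=\E\prod_j\varphi_j(\zeta_j)\le\E e^{-Z^2/4}\le2e^{-c\lambda}.
\]
Markov's inequality proves (iii) for a small enough $c_1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ker}]
Let $\ell_0=\lceil C_0\log D\rceil$, where $C_0\ge1$ and a second constant $C_*\ge1$ are chosen below. Call level $\ell$ \emph{good} if $Q_\ell$ has rank $\ell$ and $\mu(Q_\ell)\le C_*\max(\ell,\ell_0)/D$. Let $\cG_\ell$ be the event that the levels $D,D-1,\dots,\ell$ are all good. We choose $c_0$ last, so that $C_*\kappa/D\le\ell_0^{-2}$. At a good level $\ell\ge1$, Lemma \ref{lem:quad} then applies to $H=Q_\ell/\ell$ with $\delta_\ell=2/\ell+\ell_0^{-2}$. Note that
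\begin{equation}\label{eq:sum}
\sum_{i=\ell+1}^D\frac{\delta_i}i\le\frac2\ell+\frac1{\ell_0},\qquad
e^{-c/\delta_\ell}\le e^{-c\ell/4}+e^{-c\ell_0^2/2}\le\frac C{\ell^2},
\end{equation}
with constants that do not depend on $C_0$ or $C_*$.

\emph{One step.} Fix a vector $y$ and put $f_\ell=y^TQ_\ell y$. Let $a$ be a unit vector in the range of $Q_\ell$ with $Q_\ell y=\sqrt{f_\ell}\,a$. Define $V,T$ as in Lemma \ref{lem:quad}, using the next row $w$. Then $f_{\ell-1}=f_\ell(1-\xi_\ell)$, where $\xi_\ell=V/(\ell T)\in[0,1]$, and $\xi_\ell=0$ if $T=0$. Conditionally on the past, at a good level,
\begin{equation}\label{eq:step}
|\E\xi_\ell-1/\ell|+\E\xi_\ell^2\le C\delta_\ell/\ell .
\end{equation}
To verify this, use $1/T=2-T+(T-1)^2/T$. Lemma \ref{lem:quad}(i) gives the lower bound on $\E\xi_\ell$. On $\{T>c_1\}$ the last term is at most $C\psi(T-1)$, so parts (i) and (ii) give the upper bound there. On the same event $\xi_\ell^2\le CV^2/\ell^2$, and $\E V^2\le3+\kappa\mu(Q_\ell)\le3\ell\delta_\ell$. The event $\{T\le c_1\}$ contributes $O(\ell^{-2})$, by part (iii) and (\ref{eq:sum}).

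\emph{Part (i).} For integers $q\ge1$, (\ref{eq:step}) gives $\E(1-\xi_\ell)^q\le\exp(-q/\ell+Cq^2\delta_\ell/\ell)$. Iterating and using (\ref{eq:sum}),
\begin{equation}\label{eq:pos}
\E[f_\ell^q;\cG_{\ell+1}]\le(Cf_D\,\ell/D)^q\qquad\text{for }q\le\min(\ell,\ell_0).
\end{equation}
Take $q=\ell_0$ and sum over the coordinate vectors $y$, for which $\sum f_D^q\le D$. The probability that the first bad level is at least $\ell_0$ and violates the bound on $\mu$ is at most $D^2(C/C_*)^{\ell_0}$. This is at most $D^{-10}$ for large $C_*$. Below $\ell_0$, the bound on $\mu$ is inherited because the projections decrease. The rank fails to drop only when $T=0$. Hence Lemma \ref{lem:quad}(iii) and (\ref{eq:sum}) give
\begin{equation}\label{eq:good}
\Pr(\cG_\ell^c)\le Ce^{-c\ell}+CD^{-10}.
\end{equation}
For large $C_0$ we get $\Pr(\cG_{\ell_0}^c)\le CD^{-10}$. On $\cG_{\ell_0}$ we have $\kappa\mu(Q_\ell)\le1/\ell_0$ for all $\ell\le\ell_0$, which proves (i).

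\emph{Part (ii).} Take $y=x$. At level $i\ge2$ put $T_i'=w^T(Q_i-aa^T)w/(i-1)$. Then $(1-\xi_i)^{-1}=1+\eta_i$, where $\eta_i=V/((i-1)T_i')$ and $\eta_i\le\xi_i+\eta_i^2$. At a good level, for $\alpha\in[1,2]$, this gives
\begin{equation}\label{eq:neg}
\E[(1-\xi_i)^{-\alpha};T_i'>c_1]\le1+\alpha/i+C\delta_i/i .
\end{equation}
Let $\cB=\cG_\ell\cap\{T_i'>c_1\text{ for all }i>\ell\}$. Its probability is as claimed, by (\ref{eq:good}) and Lemma \ref{lem:quad}(iii). Iterating (\ref{eq:neg}) with $\alpha=2$ gives the first moment bound. The second is (\ref{eq:pos}) with $q=16$.

\emph{Part (iii).} Fix $s>\ell$ and put $\omega=2/s+1/\ell_0$. By (\ref{eq:sum}), (\ref{eq:step}) and orthogonality of martingale differences,
\[
\E\sum_{i>s}\xi_i^21_{\cG_i}\le C\omega,\qquad
\E\Big|\sum_{i>s}(\xi_i-1/i)1_{\cG_i}\Big|\le C\sqrt\omega .
\]
Recall that $|\log(1-\xi)+\xi|\le\xi^2$ for $0\le\xi\le1/2$. With (\ref{eq:good}), this shows that $Df_s/s\to1$ in probability for each unit $y\in\cV$, as $D\to\infty$ and then $s\to\infty$. By polarization, $(D/s)F^TQ_sF\to I_J$ in the same sense.

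Condition on a past in $\cG_s$, and let $B_s$ be an orthonormal basis of the range of $Q_s$. For each later row $w$, the vector $B_s^Tw$ is isotropic. It is a sum of independent terms whose fourth moments total at most $s\kappa\mu(Q_s)\le s/\ell_0\to0$. By Lyapunov's theorem, the next $s-\ell$ such vectors converge to independent Gaussians in $\R^s$, uniformly in the past. In particular they are linearly independent with probability tending to one. Moreover $B=B_sO$, where $O$ converges in law to a uniform $s\times\ell$ orthonormal frame. Now write
\[
\sqrt D\,F^TB=\big(\sqrt{D/s}\,F^TB_s\big)\big(\sqrt s\,O\big).
\]
The first factor has asymptotically orthonormal rows. A fixed number of rows of a uniform frame, multiplied by $\sqrt s$, converge to a Gaussian matrix. Letting $s\to\infty$ proves (iii).

\emph{Part (iv).} Under condition $(K)$, every $Q_i$ has rank $i$ almost surely. So (\ref{eq:step}) and (\ref{eq:neg}) hold at every level with $\delta_i=(1+K)/i$ and constants depending on $K$. For $i>30$, (\ref{eq:sb}) gives $\|1/T_i'\|_{12}\le C_K$ conditionally on the past. By H\"older's inequality,
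\[
\E[(1-\xi_i)^{-3/2};T_i'\le c_1]\le\|1+V\|_2^{3/2}\,\|1/T_i'\|_{12}^{3/2}\,\Pr\{T_i'\le c_1\}^{1/8}\le C_K/i^2 .
\]
Adding (\ref{eq:neg}) with $\alpha=3/2$ and multiplying over $i>30$ proves (iv).
\end{proof}

\begin{proof}[Proof of Claim \ref{cl:compare}]
With $W$ and $z$ as in Theorem \ref{thm:old}, the Gaussian formula \cite{bp} reads $\E\|z\|^2=(1+\rho)n\Delta$. Given $(R,Y)$, the vector $W(I-P)Y$ is independent of $WU$, so $\E\|Wz\|^2=(n_1-p_1)\Delta$. Since $s_W\|z\|\le\|Wz\|$,
\[
C_2\ge(1+\rho)\frac{n_1}{n_1-p_1}=1+\rho+\rho\,\frac{n_1-1}{n_1-p_1}\ge1+2\rho .
\]
Also $\E\|W\|^2\ge1$, so $C_1\ge C_2\ge1$. Substituting into $B_{RW}$ proves the claim.
\end{proof}

\begin{proof}[Proof of Claim \ref{cl:nec}]
Take $p=d+1$, and let $R$ select the first $d$ columns of $X$.

(i) Let $X=[U,r]$ with $U=[(e_1+e_2)/\sqrt2,e_3,\dots,e_{d+1}]$ and $r=(e_1-e_2)/\sqrt2$. Take $X\beta_*=r$, $n=m+1$ and $\sigma^2=1/n$. By (\ref{eq:decomp}), the ratio is at least $\E[S\pi]/2$, with or without the test. Let $m\to\infty$ with $d$ fixed. Then $A^TA/m\to I$ and $\pi$ tends to a positive constant, both in probability. The first coordinate of $A^Tb$ is $\sum_iZ_i$, where $Z_i=(W_{i1}^2-W_{i2}^2)/2$ is symmetric with infinite variance. Thus $\sum_iZ_i^2/m\to\infty$. Given the $|Z_i|$, the Paley--Zygmund inequality gives $(\sum_iZ_i)^2\ge\frac12\sum_iZ_i^2$ with probability at least $1/12$. Since $\|\hx\|\ge\|A^Tb\|/\|A^TA\|$, we get $\E[S\pi]\to\infty$.

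(ii) Let $XR$ have columns $x=e_1+(1+\eta)e_2$ and $e_3,\dots,e_{d+1}$, where $\eta>0$. With a positive probability that does not depend on $\eta$, we have $We_1=-We_2$ and the vectors $We_2,\dots,We_{d+1}$ are linearly independent. On this event, $XR(WXR)^+W$ maps $e_2$ to $x/\eta$. The conditional excess loss is then at least $\sigma^2/(n\eta^2)$. Let $\eta\to0$.

(iii) Let $XR=[e_1,\dots,e_d]$. The columns of $WXR$ vanish independently, each with probability $(1-1/\kappa)^m\ge e^{-3m/(2\kappa)}\ge d^{-3/4}$. So $WXR$ has full rank with probability at most $\exp(-d^{1/4})$.
\end{proof}

\end{document}
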